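# Universality and Distillation Lower Bounds for Diffusion Models via Channel Polarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $L^2$-accurate scores, a diffusion model can sample any distribution on $\mathbb R^d$ with finite second moments in polynomially many steps. Known query lower bounds treat the score as a black box, so they leave open whether these steps can always be distilled into a shallow generator. We show that they cannot. We compile any autoregressive model on $d^{1/3-\eta}$ bits into an isotropic distribution on $\mathbb R^d$. Its score is computed, with negligible $L^2$ error, by one parallel pass of that model and $O(\log d)$ further layers. Hence diffusion models with shallow, accurate score networks can run every polynomial-time sampler. It follows that all such conditional models can be distilled to polylogarithmic depth if and only if $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, and the hardness persists at Wasserstein error $c\sqrt d$. For ReLU networks we obtain a separation with no complexity assumption: depth $O(\log d)$ suffices to denoise, while generators of polynomial size need depth $d^{1/3-\eta}$ for every fixed $\eta>0$.

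## 1 Introduction

Diffusion models generate data by applying a denoising network many times in sequence (Ho et al., 2020; Song et al., 2021). The number of steps determines their latency, and much effort has gone into reducing it. One approach is to design better numerical schemes. Another is distillation, in which a new network is trained to produce samples in one or a few passes (Salimans & Ho, 2022; Song et al., 2023).

The first approach is now well understood. Benton et al. (2024) proved that $\tilde O(d)$ steps suffice, assuming only finite second moments and $L^2$-accurate scores. Chen et al. (2026) reduced this to $\tilde O(\sqrt d)$ for sufficiently accurate scores, matching a lower bound of Xun & Price (2026). However, that lower bound concerns an algorithm which does not know the target and must find it by querying an oracle. The hard targets are exponentially large random codebooks, which no network of polynomial size can store. A distilled generator is built for one known target, whose score a network has already learned. Query lower bounds therefore do not answer the following question: *if a distribution has a shallow denoiser, must it have a shallow generator?*

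In this work, we show that the answer is no. We prove that the standard reverse diffusion can execute an arbitrary autoregressive computation of length $d^{1/3-\eta}$. The data have identity covariance, the whole computation takes place within a constant range of noise levels, and the score error is negligible. The steps of a diffusion sampler can thus perform serial work which the score network cannot do in one pass. The resulting lower bounds hold however the generator is trained, and they require it to match only the law of the data.

The main ingredient is Proposition 2, which encodes one bit in about $w^{-2}$ coordinates. Over a window of noise levels of width $w$, the bit changes from having no effect on the score to being readable. The posterior is computed exactly by a shallow network at every noise level, including inside the window. We build this encoding by channel polarization (Arıkan, 2009), and give successive stages of the computation successive windows. The denoiser then never has to compute more than one step, because it can read the past from its input and the future does not yet affect the score.

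### 1.1 Diffusion Models

The forward process is $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$ with $X_0\sim p_{\rm data}$. Its marginal $q_t$ is the law of $e^{-t}X_0+\sigma_t\zeta$, where $\sigma_t^2=1-e^{-2t}$ and $\zeta$ is standard Gaussian. To sample, we start from a standard Gaussian at time $T$ and discretize the reverse process down to a time $\delta$, using an estimate $\hat s(x,t)$ of $\nabla\log q_t(x)$. Each step of the exponential integrator takes a linear combination of the state and the estimated score, and adds Gaussian noise. We use the following consequence of Theorem 1 and Corollary 1 of Benton et al. (2024).

**Proposition 1 (Benton et al., 2024).** *Let $p_{\rm data}$ have mean zero and identity covariance, and let $\delta,\varepsilon\in(0,1/2]$. For some $T=O(\log(d/\varepsilon))$ and an explicit schedule of $O(d(T+\log(1/\delta))^2/\varepsilon^2)$ steps, the output law $\hat p$ of the exponential integrator satisfies*
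$$\mathrm{KL}(q_\delta\,\|\,\hat p)\lesssim\varepsilon^2+T\sup_{t\in[\delta,T]}\mathbb E\|\hat s(X_t,t)-\nabla\log q_t(X_t)\|^2 .$$

In a *conditional* model, the data distribution $p_{\rm data}(\cdot\mid u)$ depends on a prompt $u$, which is also an input to $\hat s$. Throughout, constants in $\lesssim$ and $O(\cdot)$ may depend on a fixed parameter $\eta\in(0,1/3)$.

### 1.2 Networks and Channels

A *network* is a directed acyclic graph in which each unit applies one of four functions to affine combinations of earlier units. These are the identity, ReLU, $\tanh$, and $\mathrm{LSE}(a_1,\dots,a_k)=\log\sum_ie^{a_i}$. The size of a network is its number of wires, and its depth is the length of its longest path. A *ReLU network* uses only the first two functions. A *generator* is a network whose inputs are the prompt and independent standard Gaussians. Unrolling a sampler which makes $K$ passes of depth $D$ gives a generator of depth $O(KD)$. We write $\mathrm{clip}(a)=\max(-1,\min(1,a))$.

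We identify the bits $0,1\in\mathbb F_2$ with the signs $+1,-1$. A channel $W$ with input $z\in\{\pm1\}$ and output $y$ is *symmetric* if some involution of the output space exchanges its two output laws. For uniform $z$, let $M=\mathbb E[z\mid y]$, let $H(W)$ be the conditional entropy of $z$ given $y$ in bits, and define
$$Z(W)=\mathbb E\sqrt{1-M^2},\qquad V(W)=\mathbb E[M^2].$$
The input can be read when the Bhattacharyya parameter $Z$ is small, and is hidden when $V$ is small. Pointwise inequalities in $M$ give
$$H\le Z,\qquad 1-H\le V,\qquad V/2\le1-Z\le V.\tag{1}$$
Further noising of the output cannot decrease $H$ or $Z$, and cannot increase $V$. If $\Lambda(y)=\log\frac{W(y\mid+1)}{W(y\mid-1)}$, then $\mathbb E[e^{-z\Lambda/2}\mid z]=Z(W)$. By Markov's inequality,
$$\mathbb P(z\Lambda<a\mid z)\le e^{a/2}Z(W).\tag{2}$$

### 1.3 Related Work

**Lower bounds for diffusion sampling.** Xun & Price (2026) and Chen et al. (2026) bound the number of score queries from below. Kou & Wang (2026) bound the number of parallel rounds of queries. For sampling from conditional marginals, Anari et al. (2024) prove a lower bound of order $n^{1/3}$ rounds, up to logarithms, using blocks of random linear constraints with staggered thresholds. Our layout of blocks resembles theirs. All of these are oracle results. Table 1 compares the main ones with ours.

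| Score estimate | Sampler | Lower bound | Result |
|---|---|---|---|
| Oracle | Black box | $\tilde\Omega(\sqrt d)$ queries | Xun & Price (2026) |
| Network of depth $O(\log d)$ | Any generator with polynomial size and weights | No polylogarithmic depth, unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$ | This work: Theorem 2 |
| ReLU network of depth $O(\log d)$ | Any ReLU generator of polynomial size | Depth $\tilde\Omega(d^{1/3-\eta})$ | This work: Theorem 3 |

*Table 1: Lower bounds for sampling with $L^2$-accurate scores.*

**Computational power of diffusion models.** Autoregressive transformers can perform serial computation through a chain of thought (Merrill & Sabharwal, 2024; Li et al., 2024). Liu (2025) and Liu et al. (2025) argue that diffusion models with accurate constant-depth score networks cannot. Their argument applies convergence bounds to outputs of bounded dimension, for which a constant number of steps is enough. Liu (2025) also shows that drifts which are not scores can simulate Turing machines. Our results show that accuracy and serial power are compatible once the dimension grows.

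The view of diffusion as autoregression across scales (Dieleman, 2024) uses a separate scale for each stage. This gives only logarithmically many stages in a polynomial range of noise levels. Ghio et al. (2023) and Montanari & Vu (2025) study distributions whose scores appear computationally hard. Mei (2024) interprets U-Nets as belief propagation on trees, and our network has this form.

**Channel polarization.** Hiding a message in a random element of a coset is due to Wyner (1975), and Mahdavifar & Vardy (2011) implement it with polar codes. Wang & Duursma (2021) and Guruswami et al. (2022) show that large kernels polarize at a nearly optimal rate. Lemma 1 below is a version of their estimates, which we prove for completeness. Our contribution is to use polarization as a clock for the reverse diffusion.

## 2 Main Results

The computation to be simulated is described by the following assumption.

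**Assumption 1.** *The random vector $z\in\{\pm1\}^S$ is divided into $L$ stages. Given the prompt $u$ and the earlier stages $z_{<k}$, the bits $z_v$ of stage $k$ are independent, with log-odds $g_v(u,z_{<k})$. A network $g$ computes all $S$ log-odds from $(u,z)$, and each output $g_v$ is connected only to the prompt and to earlier stages.*

For a language model on bits, $L=S$ and $g$ is the parallel, causally masked pass used during training. Generating $z$ in the usual way takes $L$ sequential passes.

**Theorem 1.** *For each $\eta$ there is an $\ell_0$ such that the following holds. Suppose Assumption 1 holds, and let $\ell\ge\ell_0$ and $\lambda\ge1$ be integers. There is a randomized encoding $z\mapsto X_0\in\mathbb R^d$, depending on neither $g$ nor $u$, with*
$$d\lesssim\ell\,\lambda^3\,S\,L^{2+\eta},$$
*such that, for every prompt:*

1. *The law $p_{\rm data}(\cdot\mid u)$ of $X_0$ has mean zero and identity covariance.*
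2. *For every $t\ge0$,*
$$\mathbb E\|\hat s(X_t,t,u)-\nabla\log q_t(X_t\mid u)\|^2\lesssim d^2e^{-\lambda}.$$
*Here $\hat s(\cdot,t,\cdot)$ is a network consisting of one copy of $g$ and $O(\ell^22^\ell d)$ further wires with bounded weights, in $O(1+\log_\ell(\lambda L))$ further layers.*
3. *For every $t\le1/2$, a decoder recovers $z$ from $X_t$ with probability at least $1-2Se^{-\lambda}$. The decoder is a subnetwork of $\hat s$ which does not involve $g$.*

For $\ell=\ell_0$, the added network has linear size and logarithmic depth. It depends on $t$ only through rescalings of its input and output. By Proposition 1 and part 3, running the standard sampler for $\tilde O(d)$ steps and decoding reproduces the law of $z$. Conversely, any generator for $p_{\rm data}$ becomes a generator for $z$ after $O(\log d)$ more layers.

**Corollary 1.** *Consider a Boolean circuit with $S$ gates and inputs, whose inputs are prompt bits and fair coins. There is an isotropic conditional distribution in dimension $d=\tilde O(S^{3+\eta})$ whose samples can be decoded in depth $O(\log d)$ to the output of the circuit, up to total variation error $S^{-\omega(1)}$. It has a score network of size $O(d)$ and depth $O(\log d)$ with $L^2$ error $S^{-\omega(1)}$. If the circuit has polylogarithmic depth, then the score network and decoder can instead have constant depth and polynomial size.*

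*Proof.* We may assume all gates are NAND gates, with $+1$ meaning true. Use one bit for each input or gate, and group the bits into stages by depth. Set $g_v=0$ for a coin, $g_v=\lambda u_i$ for a prompt bit, and $g_v=-\lambda\min(z_a,z_b)$ for a gate with inputs $a,b$. The bits are consistent with the circuit except with probability $Se^{-\lambda}$. Apply Theorem 1 with $\lambda=\lceil\log^2S\rceil$, taking $\ell=\ell_0$ for the first claim and $\ell=\ell_0+\lceil\log S\rceil$ for the second. ∎

Thus every efficiently samplable distribution has a latent diffusion model with a shallow, accurate score network, even if its own score is intractable.

We next turn to distillation. A family of networks indexed by $n$ is *shallow* if its size and weights are polynomial in $n$ and its depth is polylogarithmic in $n$. A *shallow diffusion model* consists of centered distributions $p_{\rm data}(\cdot\mid u)$ with identity covariance, for $u\in\{\pm1\}^n$ and $d\le\mathrm{poly}(n)$, together with score networks. We require these networks to be shallow and to have mean squared error at most $1/n$, uniformly in $t$ and $u$. Recall that $\mathsf{NC}/\mathrm{poly}$ is the class of languages with Boolean circuits of polynomial size and polylogarithmic depth. It is a standard conjecture that this class does not contain $\mathsf P$.

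**Theorem 2.** *There is a universal constant $c>0$ such that the following holds for each fixed $\delta\in(0,1/8]$.*

1. *For every language in $\mathsf P$ there is a shallow diffusion model, with score networks of depth $O(\log n)$, which has the following property. If the output of some shallow generator is, for every prompt, within total variation distance $1/3$ or Wasserstein-1 distance $c\sqrt d$ of $q_\delta(\cdot\mid u)$, then the language is in $\mathsf{NC}/\mathrm{poly}$.*
2. *If $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, then every shallow diffusion model has, for large $n$, a shallow generator within total variation distance $1/3$ of $q_\delta(\cdot\mid u)$ for every prompt.*

Outputting the origin already gives Wasserstein error at most $\sqrt d$. So, under the conjecture, no shallow generator improves on this guarantee by more than a constant factor.

For ReLU networks with unrestricted weights, we need no conjecture.

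**Theorem 3.** *Fix $\eta$, $C>0$ and $\delta\in[0,1/2]$. For all large $d$, there are centered distributions $p_{\rm data}(\cdot\mid u)$ on $\mathbb R^d$ with identity covariance, indexed by a finite set of real prompts, such that:*

1. *For every $t$, a ReLU network of depth $O(\log d)$ and polynomial size estimates the score with $L^2$ error at most $d^{-C}$ for every prompt.*
2. *Any ReLU generator of depth $D$ and size $R$ which is within total variation distance $1/3$ of $q_\delta(\cdot\mid u)$ for every prompt satisfies*
$$D\log(R+1)\gtrsim d^{1/3-\eta}.$$

In particular, a ReLU student of polynomial size and the same depth as its teacher needs $\tilde\Omega(d^{1/3-\eta})$ passes. We derive Theorems 2 and 3 from the construction behind Theorem 1 in Appendices B and C.

## 3 Proof of Theorem 1

The proof has three steps.

**Step 1:** We encode a single bit so that it passes from readable to hidden within a short window of noise levels (Proposition 2).

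**Step 2:** We compute the posterior of this encoding with a shallow network (Lemma 2). Using stochastic localization, we show that a hidden bit has almost no effect on the denoiser (Lemma 3).

**Step 3:** We stagger the windows, and show that one pass of $g$ supplies all the information on which the score depends (Lemma 4).

### 3.1 Encoding a Bit with a Sharp Threshold

A *kernel* of arity $m$ is a subspace $\mathcal C\subseteq\mathbb F_2^m$ together with a linear functional $\phi$ which is nonzero on $\mathcal C$. It encodes a bit $b$ as a uniform element of $\mathcal C_b=\{x\in\mathcal C:\phi(x)=b\}$. Passing the $m$ coordinates through independent copies of a symmetric channel $W$ gives a new symmetric channel $W'$. Two examples are the *parity* kernel, where $\mathcal C=\mathbb F_2^m$ and $\phi(x)=\sum_ix_i$, and the *repetition* kernel.

A *tree code* is a rooted tree with a kernel at each internal node. It encodes the root bit recursively as a vector $\xi\in\{\pm1\}^N$ of leaves. We always use the parity kernel of arity three directly above the leaves. The leaves are then unbiased and pairwise independent given the root bit. We write $W_r$ for the channel from the root bit to $e^{-r}\xi+\sigma_r\zeta$. Its parameters $H$, $Z$ and $V$ are continuous and monotone in $r$.

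**Proposition 2 (Sharp threshold).** *Let $\ell\ge\ell_0$, $\lambda\ge1$ and $0<w\le1/8$. There are a time $t_*\in[1,2]$ and a tree code such that*
$$Z(W_{t_*})\le e^{-\lambda},\qquad V(W_{t_*+w})\le e^{-\lambda}.$$
*The code has $N$ leaves, where $1/w\le N\lesssim\ell\lambda^3w^{-2-\eta}$. It has $O(N)$ nodes, arities at most $\ell$, and height $O(1+\log_\ell N)$.*

We choose the kernels at random. Let $G$ be a uniform invertible $\ell\times\ell$ matrix over $\mathbb F_2$, and write $a=Gx$. For $j\in\{1,\dots,\ell\}$, take $\mathcal C=\{x:a_1=\dots=a_{j-1}=0\}$ and $\phi(x)=a_j$. The following estimates are proved in Appendix A.

**Lemma 1.** *Let $W$ be any symmetric channel, and let $W'$ be obtained from it using this kernel.*

1. *For $0\le b\le\ell$, put $p_b=2e^{-c_1b^2/\ell}+2^{-b/2}$, where $c_1>0$ is universal. If $j-1\ge\ell H(W)+2b$, then $\mathbb E\,Z(W')\le2\sqrt{p_b}$. If $j\le\ell H(W)-2b$, then $\mathbb E\,V(W')\le p_b$.*
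2. *Fix $\alpha\in(0,1/6)$ and put $\Phi=\min(Z,V)^\alpha$. If $j$ is uniform and $\ell$ is large enough in terms of $\alpha$, then*
$$\mathbb E\,H(W')=H(W),\qquad\mathbb E\,\Phi(W')\le\ell^{-1/2+3\alpha}\,\Phi(W).$$

The law of the kernel does not depend on $W$. We can therefore apply the lemma at all noise levels simultaneously.

*Proof of Proposition 2.* Choose $\alpha$ so that $(1/2-3\alpha)^{-1}\le2+\eta$. Let $W_r^0$ be the channel of a single parity kernel of arity three. Since $W^0_2$ is a noisier version of $W^0_1$ with strictly smaller $V$, the constant $c_0=H(W_2^0)-H(W_1^0)$ is positive. Put $\beta=c_0/(10\lambda)$, and let $k$ be the least integer such that
$$\beta^{-\alpha}\ell^{-(1/2-3\alpha)k}\le c_0w/8 .$$
Then $1/w\le\ell^k\lesssim\ell\lambda w^{-2-\eta}$.

Above the parity level, place $k$ levels of random kernels. We use the same kernel throughout each level, and independent kernels on different levels. Write $W_r^k$ for the resulting channel, and call $r$ *undecided* if $\min(Z(W^k_r),V(W^k_r))>\beta$. By Lemma 1 and Markov's inequality, each fixed $r$ is undecided with probability at most $c_0w/8$. By Fubini's theorem and Markov's inequality, the undecided times in $[1,2]$ have measure less than $w$, except with probability $c_0/8$.

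Next, let $E$ be the event that $Z(W_1^k)\le\beta$ and $V(W_2^k)\le\beta$. Suppose that $E$ fails and neither endpoint is undecided. Then $V(W^k_1)\le\beta$ or $Z(W_2^k)\le\beta$, so $H(W_2^k)-H(W_1^k)\le\beta$ by (1). This entropy difference is at most one and has mean $c_0$. Hence
$$\mathbb P(E)\ge c_0-\beta-c_0w/4\ge c_0/2 .$$
We may therefore fix kernels for which $E$ holds and the undecided times have measure less than $w$. Let $t_*$ be the largest $r$ with $Z(W^k_r)\le\beta$. Since $Z+V\ge1$, we have $t_*\in[1,2]$. Also $V(W^k_{t_*+w})\le\beta$, since otherwise $(t_*,t_*+w]$ would be an undecided interval inside $[1,2]$.

Finally, place a parity kernel of arity $\lambda$ on top, and above it a repetition kernel of arity $\lambda$. Parity multiplies the posterior means, so it sends $V$ to $V^\lambda$ and $Z$ to at most $\lambda Z$. Repetition sends $Z$ to $Z^\lambda$, and so by (1) it sends $V$ to at most $2\lambda V$. The final channel satisfies
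$$Z(W_{t_*})\le(\lambda\beta)^\lambda\le e^{-\lambda},\qquad V(W_{t_*+w})\le2\lambda\beta^\lambda\le e^{-\lambda}.$$
Each of these two kernels can be written as a tree of smaller kernels of the same type, with arities at most $\ell$ and height $\lceil\log_\ell\lambda\rceil$. The number of leaves is $N=3\ell^k\lambda^2$. ∎

### 3.2 Denoising a Single Block

For a tree code observed at time $r$, define $m^\pm(y)=\mathbb E[\xi\mid y,\,z=\pm1]$, and let $\Lambda(y)$ be the log-likelihood ratio of the root bit $z$. If $z$ has prior log-odds $\rho$, then the posterior mean of $\xi$ is
$$m(y,\rho)=\pi\,m^+(y)+(1-\pi)\,m^-(y),\qquad\pi=\big(1+e^{-\rho-\Lambda(y)}\big)^{-1}.\tag{3}$$

**Lemma 2.** *For a tree code with arities at most $\ell$, the functions $\Lambda(y)$ and $m(y,\rho)$ are computed exactly by a network with $O(\ell^22^\ell)$ wires per node and depth proportional to the height of the tree.*

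*Proof.* This is belief propagation. If a coordinate vanishes identically on some $\mathcal C$, we adopt the convention of replacing it by an independent uniform bit. This changes none of $H$, $Z$ and $V$, and makes every sum below nonempty.

Leaf $i$ has log-likelihood ratio $2e^{-r}y_i/\sigma_r^2$. A node whose children have ratios $\Lambda_1,\Lambda_2,\dots$ has ratio
$$\mathop{\mathrm{LSE}}_{x\in\mathcal C_0}\Big(-\sum_ix_i\Lambda_i\Big)-\mathop{\mathrm{LSE}}_{x\in\mathcal C_1}\Big(-\sum_ix_i\Lambda_i\Big).$$
This upward pass computes $\Lambda(y)$. In the downward pass the root receives $\rho$, and a node which receives $\rho'$ sends its $i$-th child
$$\mathop{\mathrm{LSE}}_{x\in\mathcal C:\,x_i=0}\Big(-\phi(x)\rho'-\sum_{j\ne i}x_j\Lambda_j\Big)-\mathop{\mathrm{LSE}}_{x\in\mathcal C:\,x_i=1}\Big(-\phi(x)\rho'-\sum_{j\ne i}x_j\Lambda_j\Big).$$
By induction, this is the log-odds of the child given all observations outside its subtree. A leaf with ratio $\Lambda_i$ which receives $\rho_i$ has posterior mean $\tanh((\rho_i+\Lambda_i)/2)$. ∎

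Smallness of $V$ says that the two noisy laws are close. We also need their scores to be close.

**Lemma 3.** *Let $r\in[1/2,3]$. For a tree code with $N$ leaves observed at any time $r'\ge r+1/N$, and for either value of the root bit,*
$$\mathbb E\|m^+(y)-m^-(y)\|^2\lesssim N\,V(W_r).$$

*Proof.* It suffices to treat uniform $z$, since conditioning on its value at most doubles the expectation. Consider the stochastic localization process $U_s=s\xi+B'_s$, where $B'$ is an independent Brownian motion. Observing the code at time $r$ is equivalent to observing $U_s$ at $s(r)=e^{-2r}/\sigma_r^2$.

Given $U_s$, let $M_s$ be the mean of $z$, let $a_s$ and $A_s$ be the mean and covariance of $\xi$, and let $b_s=\mathbb E[z\xi\mid U_s]-M_sa_s$. The filtering equations (see Benton et al., 2024, Appendix B) give $\mathrm dM_s=b_s\cdot\mathrm d\tilde B_s$ and $\mathrm da_s=A_s\,\mathrm d\tilde B_s$ for a Brownian motion $\tilde B$. Since $\mathbb E[z\xi\mid U_s]$ is a martingale, the drift of $b_s$ is $-A_sb_s$. Using $\|A_s\|\le N$, we obtain
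$$\frac{\mathrm d}{\mathrm ds}\mathbb E[M_s^2]=\mathbb E\|b_s\|^2,\qquad\frac{\mathrm d}{\mathrm ds}\mathbb E\|b_s\|^2\ge-2N\,\mathbb E\|b_s\|^2 .$$
Put $s'=s(r')$. As $s(r)-s'\gtrsim1/N$, integrating gives $\mathbb E\|b_{s'}\|^2\lesssim NV(W_r)$.

Now $b_{s'}=\frac12(1-M_{s'}^2)(m^+-m^-)$, so $\|m^+-m^-\|^2\le16\|b_{s'}\|^2$ whenever $M_{s'}^2\le1/2$. The remaining event has probability at most $2V(W_r)$, and on it we use $\|m^+-m^-\|^2\le4N$. ∎

### 3.3 Completing the Proof

Given $z$, encode each bit $z_v$ independently by a tree code, giving $\xi_v\in\{\pm1\}^{N_v}$. For shifts $\tau_v\ge1/4$ to be chosen below, let $X_0$ be the concatenation of the blocks
$$e^{-\tau_v}\xi_v+\sigma_{\tau_v}\zeta_v .$$
Given $z$, all leaves are unbiased and pairwise independent. Hence $X_0$ has mean zero and identity covariance, which proves part 1.

Fix $t$ and write $Y=X_t$. Block $Y_v$ is its tree code observed at time $r_v=t+\tau_v$. By Tweedie's formula, the corresponding block of the score is
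$$\sigma_{r_v}^{-2}\big(e^{-r_v}\mathbb E[\xi_v\mid Y]-Y_v\big).\tag{4}$$
We define $\hat s$ by replacing $\mathbb E[\xi_v\mid Y]$ in (4) with $\hat m_v$, where
$$\hat z_v=\mathrm{clip}(\Lambda(Y_v)),\qquad\rho=g(u,\hat z),\qquad\hat m_v=m(Y_v,\rho_v).\tag{5}$$
The network thus makes an upward pass, one call to $g$, and a downward pass.

Call block $v$ *readable* at time $t$ if $Z(W_{r_v})\le e^{-\lambda}$. By (2), we then have $\hat z_v=z_v$ except with probability $2e^{-\lambda}$. Call it *hidden* if $V(W_{r_v})\le e^{-\lambda}$ and $\mathbb E\|m^+(Y_v)-m^-(Y_v)\|^2\lesssim N_ve^{-\lambda}$.

**Lemma 4 (Bound on score error).** *Suppose there is a stage $k$ such that, at time $t$, all blocks of earlier stages are readable and all blocks of later stages are hidden. Then*
$$\mathbb E\|\hat s(Y,t,u)-\nabla\log q_t(Y\mid u)\|^2\lesssim d^2e^{-\lambda}.$$

*Proof.* Let $\pi_v=\mathbb P(z_v=1\mid Y)$, and let $\hat\pi_v$ be the weight in (3) corresponding to $\rho_v$. Given $(z_v,Y_v)$, the vector $\xi_v$ is independent of the other blocks. Therefore
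$$\mathbb E[\xi_v\mid Y]-\hat m_v=(\pi_v-\hat\pi_v)\big(m^+(Y_v)-m^-(Y_v)\big).\tag{6}$$
If $v$ belongs to a stage after $k$, then the mean square of (6) is $O(N_ve^{-\lambda})$, whatever the value of $\rho_v$.

Suppose now that $v$ belongs to a stage $j\le k$. Define
$$\pi_v'=\mathbb P(z_v=1\mid z_{<j},Y),\qquad\pi_v''=\mathbb P(z_v=1\mid z_{<j},Y_{\le j}).$$
The bits of stage $j$ are independent given $z_{<j}$, so $\pi_v''$ has log-odds $g_v(u,z_{<j})+\Lambda(Y_v)$. Thus $\hat\pi_v=\pi_v''$ whenever $\hat z_{<j}=z_{<j}$, which fails with probability at most $2Se^{-\lambda}$. Since $\pi_v=\mathbb E[\pi'_v\mid Y]$ and $\hat\pi_v$ is a function of $Y$, Jensen's inequality gives
$$\mathbb E(\pi_v-\hat\pi_v)^2\le\mathbb E(\pi_v'-\hat\pi_v)^2\le\mathbb E(\pi_v'-\pi_v'')^2+2Se^{-\lambda}.$$

If $j<k$, then block $v$ is readable. As conditional expectation is an orthogonal projection,
$$\mathbb E(\pi'_v-\pi''_v)^2\le\mathbb E(\mathbb 1_{z_v=1}-\pi_v'')^2\le\mathbb P(\hat z_v\ne z_v)\le2e^{-\lambda}.$$

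If $j=k$, we use Pinsker's inequality, the chain rule, and the independence of the blocks given $z$:
$$2\,\mathbb E(\pi_v'-\pi_v'')^2\le I(z_v;Y_{>k}\mid z_{<k},Y_{\le k})\le I(z,Y_{\le k};Y_{>k})=I(z;Y_{>k}).$$
For a hidden block, each of the two output laws has $\chi^2$-divergence $V\le e^{-\lambda}$ from their equal mixture. Its KL divergence from that mixture is no larger. Comparing the law of $Y_{>k}$ given $z$ with the product of these mixtures gives $I(z;Y_{>k})\le Se^{-\lambda}$.

Since $\|m^+-m^-\|^2\le4N_v$, the mean square of (6) is $O(N_vSe^{-\lambda})$ in every case. We conclude by summing over $v$, using $S\le d$ and the fact that $e^{-r_v}\sigma_{r_v}^{-2}$ is bounded. ∎

We now use the code of Proposition 2 with $w=1/(8L)$ for every block. For $v$ in stage $k$, we set
$$\tau_v=\tfrac14+2kw\le\tfrac12 .$$
Block $v$ is readable if $r_v\le t_*$. Since $w\ge1/N$, Lemma 3 shows that it is hidden if $r_v\ge t_*+2w$. Given $t$, let $k$ be the first stage with $r_v>t_*$, or $k=L$ if there is none. The hypothesis of Lemma 4 then holds. Together with Lemma 2, this proves part 2.

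If $t\le1/2$, then $r_v\le1\le t_*$ for all $v$, so $\hat z=z$ except with probability $2Se^{-\lambda}$. This proves part 3. Finally, $d=SN\lesssim\ell\lambda^3SL^{2+\eta}$, which completes the proof of Theorem 1. ∎

## 4 Discussion

The $L^2$ assumption of Benton et al. (2024) is essential to our construction. The network (5) is accurate on noised data, which is what score matching measures and what the sampler needs. It is not accurate everywhere. If every block but one is set to zero, then the exact score in that block depends on the marginal law of its bit, which may be the result of the whole computation. Noised data spare the denoiser this work, because they already contain the intermediate results that matter at their noise level.

Our bounds are worst-case, and they do not say that distillation fails on natural data. They show that any general guarantee for it needs an assumption beyond the existence of a small, accurate denoiser. Theorems 2 and 3 concern conditional models. Without a prompt, Theorem 1 still transfers any depth lower bound for sampling $z$ to sampling $p_{\rm data}$. Theorem 3 uses prompts and weights of exponential magnitude, although it allows the generator arbitrary weights as well. Theorem 2 uses only polynomial weights.

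We do not determine the optimal exponent. A diffusion model in dimension $d$ can carry out $d^{1/3-\eta}$ serial stages, while $\tilde O(\sqrt d)$ score evaluations always suffice (Chen et al., 2026). Proposition 2 itself cannot be improved by more than the factor $w^{-\eta}$ in its dependence on $w$. Indeed, after rescaling, the laws of a given codeword at two noise levels $w$ apart have KL divergence $O(Nw^2)$, so a threshold of width $w$ requires $N\gtrsim w^{-2}$. Passing the exponent $1/3$ therefore needs a construction in which stages do not occupy separate blocks with disjoint windows. Whether this is possible with an efficiently computable score remains open.

## A Proof of Lemma 1

Write $H,Z,V$ for the parameters of $W$. Let $x$ be uniform on $\mathbb F_2^\ell$, let $y$ be its image under $\ell$ copies of $W$, and let $a=Gx$. By symmetry of $W$, conditioning on any value of $a_{<j}$ is equivalent to conditioning on $a_{<j}=0$. Hence $W'$ has the same parameters as the channel from $a_j$ to $(y,a_{<j})$. We also use that, for $e\ne0$, the vector $Ge$ is uniform on the nonzero vectors. In particular, its first $i$ coordinates vanish with probability at most $2^{-i}$.

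*Part 1.* The variable $-\log_2\mathbb P(x\mid y)$ is a sum of $\ell$ independent nonnegative terms $\iota_i$ with mean $H$. Each satisfies $\mathbb E\,2^{\iota_i/2}\le\sqrt2$. By Bernstein's inequality, the sum is within $b$ of $\ell H$, except with probability $2e^{-c_1b^2/\ell}$.

Suppose $j-1\ge\ell H+2b$. List the vectors with posterior probability at least $2^{-\ell H-b}$, of which there are at most $2^{\ell H+b}$. Each wrong entry matches the observed $a_{<j}$ with probability at most $2^{-(j-1)}$. Choosing a matching entry therefore recovers $a_j$ with average error at most $p_b$. A channel with optimal error probability $p$ has Bhattacharyya parameter at most $2\sqrt p$, so Jensen's inequality gives the first claim.

Suppose instead $j\le\ell H-2b$. For fixed $y$, let $\nu$ be the restriction of the posterior to vectors of probability at most $2^{-\ell H+b}$. Let $|\nu|$ be its mass, and let $\nu_G$ be its image under $x\mapsto a_{\le j}$. Then
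$$\mathbb E_G\|\nu_G\|_2^2\le2^{-\ell H+b}+2^{-j}|\nu|^2 .$$
By Cauchy–Schwarz, the expected $\ell^1$ distance from $\nu_G$ to the uniform measure of the same mass is at most $2^{(j-\ell H+b)/2}\le2^{-b/2}$. Now
$$V(W')\le\mathbb E_y\sum_{a_{<j}}\big|\mathbb P(a_{<j},a_j=0\mid y)-\mathbb P(a_{<j},a_j=1\mid y)\big|.$$
The sum is at most this $\ell^1$ distance plus $1-|\nu|$. Taking expectations gives the second claim.

*Part 2.* The entropy identity is the chain rule $\sum_jH(a_j\mid a_{<j},y)=\ell H$. For the inequality, we consider three cases.

First, suppose $Z\le1/\ell$, so that $\Phi(W)=Z^\alpha$ by (1). Subadditivity of the square root gives
$$Z(W')=\frac1{|\mathcal C_0|}\int\Big(\sum_{x\in\mathcal C_0}\sum_{x'\in\mathcal C_1}W^{\otimes\ell}(y\mid x)\,W^{\otimes\ell}(y\mid x')\Big)^{1/2}\mathrm dy\le\sum_{e\in\mathcal C_1}Z^{|e|},$$
where $|e|$ is the Hamming weight. Each nonzero $e$ lies in $\mathcal C_1$ with probability at most $2^{1-j}$. Thus
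$$\mathbb E_GZ(W')\le2^{1-j}\big((1+Z)^\ell-1\big)\le4\ell\,2^{-j}Z .$$
Applying Jensen's inequality and averaging over $j$, we get $\mathbb E\,\Phi(W')\le C_\alpha\ell^{\alpha-1}\Phi(W)$.

Second, suppose $V\le1/\ell$, so that $\Phi(W)=V^\alpha$. Let $\mathcal R$ be the span of the first $j$ rows of $G$. By Pinsker's inequality, the bound $\mathrm{KL}\le\chi^2$ and Parseval's identity,
$$V(W')\le2I(a_j;y\mid a_{<j})\le2I(a_{\le j};y)\le2\sum_{e\in\mathcal R\setminus\{0\}}V^{|e|}.$$
Each nonzero $e$ lies in $\mathcal R$ with probability at most $2^{j-\ell}$. So $\mathbb E_GV(W')\le4\ell\,2^{j-\ell}V$, and we obtain the same bound as in the first case.

Otherwise, $\Phi(W)\ge\ell^{-\alpha}$. Apply part 1 with $b=\ell^{1/2+\alpha}$. For all but $4b+2$ values of $j$, it shows that $\mathbb E_G\Phi(W')$ is smaller than any fixed power of $1/\ell$. For the remaining values we use $\Phi\le1$. Hence
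$$\mathbb E\,\Phi(W')\le C_\alpha\ell^{-1/2+\alpha}\le C_\alpha\ell^{-1/2+2\alpha}\Phi(W).$$
In all three cases, the claim follows once $\ell^\alpha\ge C_\alpha$. ∎

## B Proof of Theorem 2

*Part 1.* Take a circuit of polynomial size for the language. Apply the construction of Corollary 1 with $\eta=1/4$, $\ell=\ell_0$ and $\lambda=\lceil C\log n\rceil$, where $C$ is large. Let $z_{\rm out}$ be the output bit. We append a final stage which makes this bit visible in Wasserstein distance.

For this stage we use a tree code with a single kernel of arity $\ell'=C'\lambda$ above the parity level. Choose $j$ halfway between $\ell'H(W^0_{3/4})$ and $\ell'H(W^0_{7/8})$, up to rounding. Part 1 of Lemma 1 applies at both times with $b$ proportional to $\ell'$. For a large enough universal integer $C'$, some choice of $G$ therefore gives
$$Z(W_{3/4})\le e^{-\lambda},\qquad V(W_{7/8})\le e^{-\lambda}.$$
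The final stage consists of $J$ bits with log-odds $\lambda z_{\rm out}$, each encoded by this code with shift $\tau_v=1/2$. We take the least $J$ for which these blocks contain at least half of all coordinates, so that $d\le6C'\lambda J$.

For $t\ge1/2$ the new blocks are hidden, by Lemma 3. For $t\le1/2$ all the original blocks are readable. Lemma 4 thus applies at every time, and gives mean squared score error at most $1/n$ when $C$ is large. Since $2^{\ell'}=\mathrm{poly}(n)$, Lemma 2 shows that we have a shallow diffusion model of depth $O(\log n)$.

Suppose a shallow generator is given. Run the forward process on its output from time $\delta$ to time $1/4$, and let $F$ be the average of $\hat z_v$ over the final stage. This is again a shallow network. We claim that, with probability at least $0.6$, it has the correct sign and $|F|\ge1/2$.

For an exact sample from $q_\delta$, each final block is readable at time $1/4$. All of them decode to the correct answer except with probability $\mathrm{poly}(n)e^{-\lambda}\le e^{-\lambda/2}$. This proves the claim under the total variation guarantee.

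Under the Wasserstein guarantee, couple the output with an exact sample, and let $\Delta$ be their difference. With probability at least $0.99$, we have $\|\Delta\|\le100c\sqrt d$. In that case, at least $99\%$ of the final blocks satisfy
$$\|\Delta_v\|^2\le10^6c^2d/J\le6\cdot10^6C'c^2\lambda .$$
The forward process adds noise of variance at least $\sigma^2_{1/8}$. By Cauchy–Schwarz, shifting the mean of this noise by at most $\|\Delta_v\|$ raises a failure probability $p$ to at most
$$\sqrt p\,\exp\big(\|\Delta_v\|^2/(2\sigma_{1/8}^2)\big).$$
Apply this conditionally on the coupled pair and average. For a small enough universal $c$, the probability that a given block satisfies the bound on $\|\Delta_v\|$ and still decodes incorrectly is at most $e^{-\lambda/8}$. The claim follows from Markov's inequality.

By Hoeffding's inequality and a union bound over prompts, we can fix $O(n)$ values of the Gaussian inputs, all of polynomial magnitude, such that a majority succeed for every prompt. In a shallow network, all values and Lipschitz constants are at most $\exp(\mathrm{polylog}\,n)$. Arithmetic with polylogarithmically many bits therefore evaluates $F$ to within $1/4$. At this precision, every unit has a Boolean circuit of polynomial size and polylogarithmic depth. Taking the majority of the signs places the language in $\mathsf{NC}/\mathrm{poly}$.

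*Part 2.* By Proposition 1 and Pinsker's inequality, polynomially many steps give total variation error at most $1/10$. The output has the form $F(u,\zeta)+\sigma\zeta'$. Here $\zeta'$ is the noise of the last step, $\sigma\ge1/\mathrm{poly}(n)$, and $F$ is a network of polynomial size and weights.

The Lipschitz constant of $F$ is at most $\exp(\mathrm{poly}(n))$. A Boolean circuit of polynomial size can therefore generate a fine discretization of $\zeta$ from fair coins and, with high probability, evaluate $F(u,\zeta)$ to within $\sigma/100$. If $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, then circuit evaluation has circuits of polylogarithmic depth, so this computation can be carried out by a shallow ReLU network.

We obtain the coins by clipping polynomially large multiples of Gaussian inputs. These are all exactly $\pm1$ except with probability $1/100$. Adding $\sigma\zeta'$ to the result gives a shallow generator with total error less than $1/3$. ∎

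## C Proof of Theorem 3

Let $L=S=\lfloor d^{1/3-\eta}\rfloor$ and $\lambda=\lceil\log^2d\rceil$. The prompt is an integer $u\in\{0,\dots,2^L-1\}$, given as a single real input. Stage $k$ extracts its $k$-th most significant binary digit, through
$$g_k(u,z_{<k})=\lambda\,\mathrm{clip}\Big(2\Big(u-\sum_{j<k}2^{L-j}\,\frac{1+z_j}2-2^{L-k}\Big)+1\Big).$$
This is a ReLU network of constant depth and size $O(L^2)$. Except with probability $Le^{-\lambda}$, all digits are correct, so that $z_L$ records the parity of $u$. Theorem 1 with $\ell=\ell_0$ uses $O(\lambda^3L^{3+\eta})\le d$ coordinates. We fill the remaining coordinates with independent standard Gaussians, whose score is linear.

*Part 1.* We convert (5) into a ReLU network. Each LSE unit has bounded arity, and can be built from the identity $\mathrm{LSE}(a,b)=b+\log(1+e^{a-b})$. For any fixed $C'$, both $\log(1+e^a)$ and $\tanh a$ can be approximated to within $d^{-C'}$, uniformly on $\mathbb R$, by one layer of polynomially many ReLUs.

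The upward and downward passes have $O(\log d)$ layers, each with bounded Lipschitz constant in the supremum norm. They therefore amplify these errors only polynomially. By (2) with $a=2$, a readable block still gives $\hat z_v=z_v$ exactly, except with probability $3e^{-\lambda}$. This is the only property of $\hat z$ used in Lemma 4, so the large weights in $g$ cause no further error. Taking $C'$ large proves part 1. It also gives a ReLU decoder of depth $O(\log d)$ and polynomial size.

*Part 2.* We count linear pieces, following Telgarsky (2016). Compose the generator with the decoder for $z_L$. For every prompt, the result equals the sign encoding the parity of $u$ with probability at least $0.6$. We can therefore fix the random inputs so that the resulting function $f:\mathbb R\to\mathbb R$ is correct for at least $60\%$ of the prompts.

At least $2^L/10$ of the pairs $\{2i,2i+1\}$ then have both values correct. So $f$ changes sign on $2^L/10$ disjoint intervals, and has at least that many linear pieces.

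On the other hand, a layer of $m$ ReLUs divides each existing interval of linearity into at most $m+1$ intervals. Hence $f$ has at most $(R+1)^D\exp(O(\log^2d))$ pieces. For large $d$, comparing the two counts gives $D\log(R+1)\gtrsim L$. ∎
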